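# When Does Boosting Rivals Pay? A Poll-Size Threshold for Ranked Choice Voting under Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ranked Choice Voting (RCV), a candidate who knows every ballot can sometimes win more cheaply by adding votes for rivals than by adding votes for itself. Such spoiler strategies are thought to be too fragile to use with imperfect polls. We ask how large a poll must be before they pay, and answer under impartial culture. There are $n\to\infty$ candidates, a fixed number of seats, and $N\ge n^{100}$ voters with independent uniform rankings. A given candidate observes a fraction $p$ of the ballots. The threshold is at $p$ of order $1/\log n$. If $p\log n\to0$, adding ballots only for oneself is asymptotically optimal at every budget up to $N^{3/5}$, and needs $\Theta(\sqrt N)$ ballots to win with constant probability. If $p\log n\to\infty$, an explicit strategy that also boosts a slate of rivals wins with probability tending to one. It uses at most $n^{-\alpha p}\sqrt N$ ballots, each naming one candidate, where $\alpha>0$ is an absolute constant. Thus, in this model, polling any fixed fraction of the voters makes spoilers reliable and polynomially cheaper than self-support.

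## 1 Introduction

A candidate in a Ranked Choice Voting (RCV) or Single Transferable Vote (STV) election can use new voters in two ways. They can raise the candidate's own tally. They can also raise a rival's tally, so that the eliminations occur in a more favorable order. Deshpande, Garg, and Jacobson [5] call these strategies *selfish* and *altruistic to losers*, and show that the second can be much cheaper. In a 2020 San Francisco race, the runner-up needed 2192 new votes of their own, or only 798 for a third candidate.

The saving depends on information. For a poll of the 2024 Republican primary, the optimal strategies in [5] for reaching the top two all boosted a rival, yet they succeeded in only 20% to 39% of bootstrap resamples. The authors conclude that uncertainty makes spoilers risky. Their later study of 110 real elections finds that self-support suffices within the budgets examined [6].

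How much must a candidate know before boosting rivals pays? Does a spoiler strategy need an almost exact forecast of the count? And when little is known, is self-support the best strategy, or merely a safe one?

We answer these questions under impartial culture, the standard model of a close race. There are $n$ candidates, a fixed number of seats, and $N\ge n^{100}$ voters with independent uniform rankings. A candidate $c$, fixed in advance, sees a fraction $p$ of the ballots and then adds at most $N^{3/5}$ ballots of its choice. Margins in the last rounds have order $\sqrt N$, so this cap is generous. We obtain the following results as $n\to\infty$.

**A reliable spoiler strategy.** If $p\log n$ exceeds a large constant, then $c$ can win with probability at least $1-n^{-\alpha p}$ by adding at most $n^{-\alpha p}\sqrt N$ ballots, where $\alpha>0$ is absolute (Theorem 3.1). The unobserved voters may be almost the whole electorate, and their fluctuations may far exceed the whole budget. The strategy does not predict the elimination order. It uses the poll to find rivals who would be strong in the middle of the count but weak against $c$ at the end, and gives them enough votes to survive the early rounds. These rivals then eliminate everyone else and lose to $c$.

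**Optimality of self-support.** If $p\log n\to0$, no strategy improves on the selfish winning probability by more than $o(1)$, uniformly in the budget (Theorem 4.3). The comparison is with all strategies, including those that use long ballots. A selfish strategy needs $\Theta(\sqrt N)$ ballots to reach any fixed winning probability in $(0,1)$, even with perfect information (Proposition 4.1).

**The threshold.** Candidate $c$ can win with probability tending to one using $o(\sqrt N)$ ballots if and only if $p\log n\to\infty$ (Corollary 4.4). For fixed $p>0$, the saving over self-support is polynomial in $n$, and it cannot be more than polynomial (Proposition 4.2).

In this model, then, uncertainty does remove the incentive to boost rivals, but the amount of uncertainty required grows with the field. A large field offers many possible spoilers, and a noisy poll is enough to select good ones.

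### 1.1 Related literature

The closest work is [5], from which we take the vote-addition problem and the types of strategy. It observes that self-support is beneficial ex post while other strategies can backfire. It does not determine which strategy maximizes the winning probability, or how this depends on the poll.

For a fixed number of candidates, $\sqrt N$ is the critical coalition size in close random elections, for a class of rules that includes single-winner STV. See Xia and Conitzer [14] and Mossel, Procaccia, and Rácz [11]. Durand, de Panafieu, and Perarnau [7] determine the limiting coalitional manipulability of instant runoff under impartial culture, and Karabekyan and Karpov [9] study it at budgets of order $\sqrt N$. These works fix the field and give the manipulators full information. Walsh [13] studies growing fields experimentally. Our results concern a growing field, a prescribed beneficiary, and partial information. In this setting the cost can fall polynomially below $\sqrt N$.

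Manipulation with partial information has been studied through dominance and responses to polls [4, 12], and numerically for three-candidate instant runoff [8]. Majumdar and Sen [10] show that sincere voting is optimal under a uniform prior for neutral rules satisfying a monotonicity condition. Our result for $p=0$ is similar in spirit, but concerns many added ballots under a non-monotone rule.

We borrow three tools. The first is Zhai's central limit theorem [15]. The second is the comparison of a random instance with a planted one through a second moment, familiar from random constraint satisfaction [1]. The third is the coupling of particles by rank, standard for systems with selection [2].

## 2 Model

We first define the election and the candidate's problem. We then replace the count by a system of independent Brownian motions.

### 2.1 Notation and Framework

Let $\mathcal C$ be a set of $n$ candidates contesting $k$ seats. We use STV as in [5]. The quota is $Q=1+(\text{number of ballots})/(k+1)$. In each round, if the highest active candidate has a tally $T\ge Q$, that candidate is elected, and its ballots pass to their next active choices with weights multiplied by $(T-Q)/T$. Otherwise the lowest candidate is eliminated, and its ballots pass on at their current weights. Elected candidates fill the final order from the top, eliminated candidates fill it from the bottom, and the first $k$ win. Ties are broken by a fixed order.

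**Assumption 2.1.** The number of seats $k$ is fixed and $n>k$. There are $N\ge n^{100}$ voters, whose complete rankings are independent and uniform.

This assumption holds throughout, and constants in $O(\cdot)$ depend only on $k$. Logarithms are natural.

The *poll* consists of the ballots of the first $m=pN$ voters, where $0\le p\le1$. A *strategy* for $c$ with *budget* $\beta\in[0,N^{1/10}]$ maps the poll, possibly at random, to at most $\beta\sqrt N$ additional ballots, complete or partial. The election is run on all $N$ ballots together with the additions. Let $V(p,\beta)$ be the largest winning probability of any such strategy. A strategy is *selfish* if all its ballots rank $c$ first. We write $[d]$ for the ballot that names only $d$.

### 2.2 Structural properties of a random count

For $d\in S\subseteq\mathcal C$, put

$$Z(d,S)=\frac{\#\{\text{voters whose favorite in }S\text{ is }d\}-N/|S|}{\sqrt N}.$$

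An *offset* is a real function $D(d,S)$. For example, an addition gives the offset $\mu(d,S)$, the number of added ballots whose favorite in $S$ is $d$, divided by $\sqrt N$. Note that $0\le\mu\le\beta$, and that $\mu(d,S)$ cannot decrease as $S$ shrinks.

A *count* starts from $S_n=\mathcal C$. In *round* $s$ it removes the lowest-scoring member of $S_s$ to form $S_{s-1}$. Rounds are therefore numbered downward, from $n$ to $2$. The *gap* of a round is the difference between its two lowest scores. We use two counts:

- The *elimination count* with offset $D$ has scores $Z(d,S_s)+D(d,S_s)$.
- The *Brownian count* with offset $D$ has scores $W_d(1/s)+D(d,S_s)$, where the $W_d$ are independent standard Brownian motions.

Set $\delta=N^{-1/5}$. The next three lemmas are proved in Appendix A.

**Lemma 2.2.** With probability $1-O(1/N)$, the following holds for every addition of at most $N^{3/5}$ ballots. STV agrees with the elimination count with offset $\mu$ until $k+1$ candidates remain. If round $k+1$ has gap at least $\delta/2$, the STV winners are $S_k$.

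**Lemma 2.3.** Fix an offset $D$. For this lemma it suffices that $N\ge n^{50}$.

(a) The probability that some round of the Brownian count has gap at most $x$ is at most $n^3x$.

(b) The two counts can be coupled so that, with probability $1-O(N^{-1/10})$ uniformly in $D$, they eliminate in the same order, and each gap of the elimination count is at least $\delta$ and at least a third of the Brownian gap.

On the event in (b), changing every score by at most $\delta/4$ preserves the order and leaves gaps of at least $\delta/2$.

The *protected count* is the Brownian count in which $c$ is exempt, so that each round removes the lowest rival. We call that rival's score the *bar*. The bars do not depend on $W_c$. Candidate $c$ is among the last $k$ of the Brownian count exactly when its score exceeds the bar in every round $s>k$ of the protected count.

**Lemma 2.4.** There is an absolute constant $C_0$ with the following property. For every offset and every $L\ge2$, with probability at least $1-1/L$, the protected count satisfies

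$$|W_d(1/s)|\le C_0\sqrt{\frac{\log\max(s,L)}{s}}\qquad\text{for all }2\le s\le n\text{ and }d\in S_s.$$

## 3 Algorithmic Framework

We now construct the spoiler strategy.

**Theorem 3.1.** There are an absolute constant $\alpha>0$ and a constant $\lambda_0=\lambda_0(k)$ such that the following holds under Assumption 2.1. If $p\log n\ge\lambda_0$, then Algorithm 1 adds at most $n^{-\alpha p}\sqrt N$ ballots, each naming one candidate, and $c$ wins with probability at least $1-n^{-\alpha p}$.

### 3.1 Choosing the spoilers

Represent a uniform ranking by independent rate-one exponential variables $(X_d)_{d\in\mathcal C}$, with smaller values preferred. The strategist can generate these for a polled voter by drawing $n$ exponentials and assigning them in the order of the ballot.

The construction uses absolute constants $K_1,K_2,K_3\ge1$, fixed in Appendix B.3. Put

$$C_1=\sqrt{9K_1^2+2K_2^2},\qquad C_2=2C_1^2+K_3^2,\qquad a=\Big\lfloor\frac{p\log n}{4C_2}\Big\rfloor,\qquad t=2^a.$$

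Then $t\le n^{1/16}$. By increasing $\lambda_0$, we may assume in this section and in Appendix B that $a$, and hence $n$ and $N$, are sufficiently large. Define

$$h(y)=\Big(\frac{K_1}{\sqrt y}+K_2\sqrt{at}\Big)\mathbf 1\{t^{-7}\le y\le t^{-1}\},\qquad g(x,y)=\frac{\mathbf 1\{x\ge t^{-7}\}}{\sqrt x}\big(\mathbf 1\{y>x\}-e^{-x}\big).$$

Each polled voter gives each rival $d$ the value

$$f_d=h(X_d)-\mathbb E\,h(X_d)+K_3\sqrt a\;g(X_c,X_d).$$

The function $h$ rewards support that reaches $d$ when between about $t$ and $t^6$ candidates remain. The function $g$ rewards being ranked below $c$.

**Algorithm 1 (SpoilerSlate).**

1. Fix $t^2$ disjoint groups of $J=\lfloor(n-1)/t^2\rfloor$ rivals each.
2. With $\theta=\sqrt N/m$, give each rival the weight $\Lambda_d=\prod(1+\theta f_d)$, where the product is over the polled voters.
3. From each group, independently choose one rival with probability proportional to $\Lambda_d$. Let $A$ be the chosen set.
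4. Add $\lfloor t^{-5/2}\sqrt N\rfloor$ ballots $[d]$ for each $d\in A$, and $\lfloor t^{-1/3}\sqrt N\rfloor$ ballots $[c]$.

The weights are positive, by (B.1) below. We call the members of $A$ *spoilers* and the other rivals *outsiders*.

### 3.2 Following the count

The slate $A$ depends on the same ballots that drive the count. Our first lemma replaces this dependence by a deterministic offset. Let $\chi_{d,S}$ indicate that a voter's favorite in $S$ is $d$, and define

$$\tau(d,S)=\sum_{b\in A}\mathbb E[f_b\,\chi_{d,S}],$$

where the expectation is over one uniform voter. In the rest of this section, $\mu$ equals $t^{-1/3}$ at $c$, $t^{-5/2}$ at spoilers, and $0$ at outsiders.

**Lemma 3.2.** Suppose that, for every fixed slate $A$, candidate $c$ survives the whole Brownian count with offset $\mu+\tau$ with probability at least $1-q$. Then Algorithm 1 elects $c$ with probability at least $1-q-O(n^{-1/8})$.

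*Proof Sketch.* Choose $A$ first, and then bias the polled voters by the factors $1+\theta f_d$ for $d\in A$. The groups are so large that the bias is statistically undetectable, and Step 3 samples $A$ from its posterior distribution. The bias shifts the scores by $\tau$. Appendix B.1 has the full proof. ∎

**Lemma 3.3.** Let $c\in S$ and $|S|=s\ge2$.

(a) Let $d\in S$ be a spoiler and $d'\in S$ an outsider. Then $\tau(d,S)-\tau(d',S)\ge-\sqrt{2C_2a/s}$. If $t/2\le s\le t^6$, then

$$\tau(d,S)-\tau(d',S)\ge\frac{K_1}{8\sqrt s}+\frac{K_2\sqrt{at}}{8s}.$$

(b) We have $\sum_{d\in S}\tau(d,S)=0$ and $\tau(c,S)\ge-C_1\sqrt{a/s}$. If $s\le t$ and $S$ contains no outsider, then $\tau(c,S)\ge(K_3/60-C_1)\sqrt{a/s}$.

This is a direct calculation, given in Appendix B.2.

**Lemma 3.4.** For every fixed $A$, candidate $c$ survives the whole Brownian count with offset $\mu+\tau$ with probability $1-O(a/t)$.

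*Proof Sketch.* The added ballots carry all spoilers to round $t^6$. From there to round $t$, spoilers lead by a constant number of standard deviations. Most are eliminated, but they come to form three quarters of the field. The second term in Lemma 3.3(a) then removes the remaining outsiders. Until that point $c$ is protected by its own added ballots, and afterwards by Lemma 3.3(b). Appendix B.3 has the full proof. ∎

*Proof of Theorem 3.1.* The budget used is at most $t^{-1/3}+t^{-1/2}$. By Lemmas 3.2 and 3.4, the failure probability is $O(a/t+n^{-1/8})$. For large $a$, both are at most $t^{-1/4}$. Since $a\ge p\log n/(8C_2)$, we may take $\alpha=(\log2)/(32C_2)$. ∎

Only an $O(t^{-1/6})$ fraction of the added ballots goes to spoilers. Without those ballots, Proposition 4.1 below shows that the winning probability falls to $O(t^{-1/3})$.

## 4 Theoretical Analysis of Strategies

We now bound what other strategies can achieve. Let $b_s$ be the bars of the protected count with zero offset. For $k<L\le n$, define

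$$F_n^L(\beta)=\Pr\big(W_c(1/s)+\beta>b_s\text{ for all }k<s\le L\big),\qquad F_n=F_n^n.$$

### 4.1 Strategies under perfect information

The function $F_n$ is the value of self-support, however much the candidate knows.

**Proposition 4.1.** Under Assumption 2.1, adding $\lfloor\beta\sqrt N\rfloor$ ballots $[c]$ wins with probability $F_n(\beta)+O(N^{-1/10})$. No selfish strategy with budget $\beta$ does better by more than $O(N^{-1/10})$, even when $p=1$. Moreover,

$$F_n^L(\beta)\le\sqrt{k/L}\;e^{\beta^2L/2},\qquad F_n(\beta)\le3\sqrt k\,\max(\beta,n^{-1/2}),\qquad\lim_{\beta\to\infty}\inf_nF_n(\beta)=1.$$

The proof is in Appendix C.2. Unrestricted strategies can save at most a polynomial factor.

**Proposition 4.2.** Under Assumption 2.1, $V(p,\beta)\le k/n+6n^3\beta+O(N^{-1/10})$ for every $p$.

*Proof.* Apply Lemma 2.3 with $D=0$. Except with probability $6n^3\beta+O(N^{-1/10})$, the counts agree and every gap of the elimination count is at least $\max(\delta,2\beta)$. Any addition within the budget then preserves the order and at least half of each gap. By Lemma 2.2, up to a further error $O(1/N)$, the winners are the last $k$ candidates of the Brownian count. These include $c$ with probability $k/n$. ∎

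### 4.2 Strategies under imperfect information

**Theorem 4.3.** Under Assumption 2.1:

(a) $V(0,\beta)=F_n(\beta)+O(N^{-1/10})$ for every $n$ and every budget $\beta$.

(b) If $n\to\infty$ and $p\log n\to0$, then $V(p,\beta)-F_n(\beta)\to0$, uniformly in $\beta\in[0,N^{1/10}]$.

(c) If $n\to\infty$ while $p\log n$ and $\beta$ stay bounded, then $\limsup V(p,\beta)<1$.

*Proof Sketch.* Couple two counts by giving equal increments to rivals of equal rank. Votes added to rivals can then only raise the bars, which gives (a). The poll moves all scores, over all sets of active candidates, by at most $O(\sqrt{p\log n})+o(1)$. Errors of this size could accumulate over $n$ rounds. However, Lemma 2.4 lets us start the coupling when only a large constant number of candidates remain, which gives (b). For (c), the unpolled voters overturn any bounded advantage in round $k+1$ with constant probability. Appendix C.3 has the full proof. ∎

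**Corollary 4.4.** Let $n\to\infty$ under Assumption 2.1. The following are equivalent:

1. $p\log n\to\infty$.
2. Candidate $c$ can win with probability tending to one by adding $o(\sqrt N)$ ballots.
3. Candidate $c$ can win with probability tending to one by adding $O(\sqrt N)$ ballots.

*Proof.* Theorem 3.1 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, then $p\log n$ is bounded along a subsequence, and Theorem 4.3(c) rules out 3. ∎

## 5 Conclusion

In a large random election with many candidates, the value of boosting rivals is governed by $p\log n$. When this quantity tends to zero, a candidate gains nothing asymptotically by departing from self-support. When it tends to infinity, a few ballots for well-chosen rivals turn an almost certain loss into an almost certain win.

The results are asymptotic, and impartial culture describes a dead heat. Our constant $\alpha$ is very small, and we have not optimized the exponent $100$. The theorems therefore do not conflict with the empirical findings of [5, 6].

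Two questions remain open. For fixed $p>0$, the budget $\beta$ needed to win with probability $1/2$ lies between $\Omega(n^{-3})$ and $n^{-\alpha p}$, and we do not know the exponent. We also do not know whether self-support remains asymptotically optimal when $p\log n$ is a small positive constant.

## A Model: Details

Besides Hoeffding's inequality, we use two published results.

- **Bernstein's inequality** [3]. Consider a sum of independent variables with values in $[-1,1]$ and total variance at most $v$. It differs from its mean by more than $\sqrt{2vx}+x$ with probability at most $2e^{-x}$.
- **Zhai's theorem** [15, Theorem 1.1]. Consider a sum of $q\ge1$ i.i.d. centered vectors in $\mathbb R^s$, each of norm at most $1$. It can be coupled with a centered Gaussian vector of the same covariance so that their root-mean-square distance is at most $5\sqrt s\,(1+\log q)$.

### A.1 Proof of Lemma 2.2

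We may assume that $N$ is large in terms of $k$. By Hoeffding's inequality and a union bound, two things hold with probability $1-O(1/N)$. Every tally of the original voters on every set $S$ is within $N^{3/5}$ of $N/|S|$. Also, each relative order of each set of $k+1$ candidates is used by $N/(k+1)!\pm N^{3/5}$ voters.

While at least $k+2$ candidates are active, all tallies are at most $N/(k+2)+2N^{3/5}<Q$. Hence STV only eliminates.

Once $k+1$ remain, the quota and all tallies equal $N/(k+1)+O(N^{3/5})$. By induction, in any ensuing run of elections every surplus is $O(N^{3/5})$. A winner's pile consists of the original ballots that favor it among these $k+1$ candidates, at full weight, together with further weight $O(N^{3/5})$. Each of the $r$ other active candidates therefore receives a share $1/r+O(N^{-2/5})$ of the surplus. So differences between active tallies change by $O(N^{1/5})$ votes in total.

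A gap of $\delta/2$ is $N^{3/10}/2$ votes. Thus the lowest of the $k+1$ candidates remains lowest. It is either the next candidate eliminated or the one left after $k$ elections. In both cases it takes position $k+1$. ∎

### A.2 Proof of Lemma 2.3

(a) Given the earlier rounds, the scores in a round are independent Gaussians with standard deviation at least $1/n$. A given score therefore lies in the interval of length $x$ starting at the minimum of the others with probability at most $nx$. Sum over candidates and rounds.

(b) Reveal the ballots only as the elimination count needs them. Before round $n$, reveal the $q_n=N$ first choices. Before round $s<n$, reveal the favorite in $S_s$ of each of the $q_s$ ballots held by the candidate just eliminated. What is already known about such a ballot is invariant under permutations of $S_s$. Hence these favorites are conditionally independent and uniform.

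Let $Y_s\in\mathbb R^{S_s}$ be the centered vector of ballots received, and let $\Pi$ be the projection orthogonal to the constant vectors. Given the past, $Y_s$ is a sum of $q_s$ i.i.d. centered vectors of norm at most $1$ and covariance $\Pi/s$. By Zhai's theorem, we can choose $G_s$, a standard Gaussian vector in $\mathbb R^{S_s}$ given the past, with

$$\mathbb E\,\big\|Y_s-\sqrt{q_s/s}\;\Pi G_s\big\|\le5\sqrt n\,(1+\log N).$$

Set $W_d(1/n)=G_{n,d}/\sqrt n$. For $s<n$ and $d\in S_s$, set

$$W_d(1/s)-W_d(1/(s+1))=G_{s,d}/\sqrt{s(s+1)}.$$

Complete these paths with independent increments and Brownian bridges. The result is a family of independent standard Brownian motions.

Let $Z^*=\max_{d,S}|Z(d,S)|$. Hoeffding's inequality and a union bound give $\mathbb E(Z^*)^2=O(n)$. For $s<n$ we have $|q_s-N/(s+1)|\le\sqrt N Z^*$, so

$$\big|\sqrt{q_s}-\sqrt{N/(s+1)}\big|\le\sqrt n\,Z^*.$$

By Cauchy–Schwarz, replacing $q_s$ by $N/(s+1)$ in the Gaussian term adds an expected error $O(n)$.

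Now sum over the rounds. Up to a shift common to the active candidates in each round, $Z(d,S_s)$ and $W_d(1/s)$ differ by an error whose maximum has expectation $O(n^2\log N/\sqrt N)$. By Markov's inequality, this maximum is at most $\delta$ with probability $1-O(N^{-1/4})$. By (a), all Brownian gaps exceed $3\delta$ with probability at least $1-3n^3\delta=1-O(N^{-1/10})$. On both events, induction over the rounds shows that the counts agree and that their gaps differ by at most $2\delta$. ∎

### A.3 Proof of Lemma 2.4

Put $S_r=\mathcal C$ for $r>n$. For $i\ge1$ and $r=2^is$, the increments $W_d(2/r)-W_d(1/r)$ have variance $1/r$ and are independent of $S_r$. The set $S_r$ contains $S_s$ and has at most $r$ members. Thus, except with probability $2^{-i}/(Ls^2)$,

$$|W_d(2/r)-W_d(1/r)|\le\sqrt{\frac{2\log(2\cdot4^is^3L)}{2^is}}\qquad\text{for all }d\in S_r.$$

The exceptional probabilities sum to at most $1/L$ over $i\ge1$ and $s\ge2$. Summed over $i$, the increments give $W_d(1/s)$, and the bounds give at most $C_0\sqrt{\log\max(s,L)/s}$. ∎

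## B Algorithmic Framework: Details

Given $X_c$, the variables $f_d$ are independent and have mean zero. Direct integration gives

$$\mathbb Eh\le\frac{2K_1+K_2\sqrt a}{\sqrt t}\le1,\qquad\mathbb Eh^2\le C_1^2a,\qquad\mathbb Eg^2\le\int_0^\infty e^{-2x}dx=\tfrac12.$$

Put $\eta=\theta n$. Since $p\ge1/\log n$, we have $\eta\le n\log n/\sqrt N\le1/2$. Hence

$$\mathbb Ef_d^2\le C_2a,\qquad|f_d|\le t^4,\qquad\theta\sum_{d\in A}|f_d|\le\theta t^6\le\eta\le\tfrac12.\tag{B.1}$$

### B.1 Proof of Lemma 3.2

In the *planted experiment*, first form $A$ by choosing one uniform member of each group. Then draw the polled voters independently, with density

$$\rho_A=\prod_{d\in A}(1+\theta f_d)$$

relative to the law of $(X_d)$. This is a probability density, as one sees by conditioning on $X_c$. The unpolled voters remain uniform.

**The two experiments are close.** In the planted experiment, the conditional law of $A$ given the voters is proportional to $\prod_{d\in A}\Lambda_d$. This is exactly Step 3 of the algorithm. The total variation distance between the two joint laws therefore equals that between the two laws of the poll. The likelihood ratio of the latter is $\Lambda=\operatorname{avg}_A\prod_{d\in A}\Lambda_d$.

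Let $\sigma^2=\mathbb E[f_d^2\mid X_c]$. If $|A\cap A'|=r$, then $r\theta^2\sigma^2\le1$ by (B.1), and

$$\mathbb E[\rho_A\rho_{A'}]=\mathbb E(1+\theta^2\sigma^2)^r\le1+2r\theta^2C_2a.$$

As $m\theta^2=1/p$, the $m$-th power of this quantity is at most $\exp(2rC_2a/p)\le n^{r/2}$. For independent uniform $A$ and $A'$, the overlap $r$ is binomial with parameters $t^2$ and $1/J$. Using $t^2\le n^{1/8}$ and $J\ge n^{7/8}/2$, we get

$$\mathbb E\Lambda^2\le(1+\sqrt n/J)^{t^2}\le\exp(2n^{-1/4}).$$

The total variation distance is at most $\frac12\sqrt{\mathbb E\Lambda^2-1}=O(n^{-1/8})$.

**Planting acts as an offset.** Fix $A$. By (B.1),

$$\rho_A\ge1-\eta,\qquad\Big|\rho_A-1-\theta\sum_{d\in A}f_d\Big|\le\eta^2.$$

Independently couple each planted voter with a uniform voter so that they differ with probability at most $\eta$. For each pair $(d,S)$, the difference between the planted and uniform tallies is a sum of $m$ independent variables in $[-1,1]$. Its variance is at most $m\eta=n\sqrt N$. Its mean is within $m\eta^2=n^2/p\le n^3$ of $\sqrt N\,\tau(d,S)$.

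Apply Bernstein's inequality with $x=2n+\log N$ to all of the at most $n2^n$ pairs. With probability $1-O(1/N)$, the planted scores, including the additions and their rounding, equal $Z+\mu+\tau$ up to a uniform error

$$O(nN^{-1/4}\log N)\le\delta/4.$$

Here $Z$ belongs to the uniform electorate.

Now apply Lemma 2.3 with $D=\mu+\tau$. With probability at least $1-q-O(N^{-1/10})$, candidate $c$ survives the elimination count of the planted election, and all gaps are at least $\delta/2$. In the true experiment, the same event has probability at least $1-q-O(n^{-1/8})$. Lemma 2.2, applied to the true experiment, completes the proof. ∎

### B.2 Proof of Lemma 3.3

A spoiler outside $S$ contributes nothing to $\tau(\cdot,S)$, as one sees by integrating out its variable first. Fix a spoiler $d\in S$. We compute the two parts of its contribution.

**The function $h$.** Put

$$u=\operatorname{Cov}(h(X_d),\chi_{d,S})=\int_0^\infty h(y)e^{-sy}dy-\frac{\mathbb Eh}{s}.$$

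By symmetry, the covariance with the indicator of any other member of $S$ is $-u/(s-1)$. Cauchy–Schwarz gives $|u|\le C_1\sqrt{a/s}$. If $t/2\le s\le t^6$, the interval $I=[1/(4s),1/(2s)]$ lies in the support of $h$, and $e^{-sy}\ge0.6$ on it. Hence

$$u\ge0.15\Big(\frac{K_1}{\sqrt s}+\frac{K_2\sqrt{at}}{s}\Big)-\frac1s>0.\tag{B.2}$$

**The function $g$.** Write $g=g(X_c,X_d)$. Then

$$v:=\mathbb E[g\chi_{c,S}]=\int_{t^{-7}}^\infty x^{-1/2}(1-e^{-x})e^{-sx}dx\ge0.$$

If $s\le t$, restrict the integral to $I$ and use $1-e^{-x}\ge x/2$. This gives $v\ge0.0375\,s^{-3/2}$, so

$$(s-1)v\ge\frac1{60\sqrt s}.\tag{B.3}$$

When $\chi_{d,S}=1$, we have $0\ge g\ge-X_c^{-1/2}e^{-X_c}$. Also $\chi_{d,S}\le\chi_{d,S\setminus\{c\}}$, and the latter is independent of $X_c$. Therefore

$$\mathbb E[g\chi_{d,S}]\ge-\frac1{s-1}\int_0^\infty x^{-1/2}e^{-2x}dx\ge-\frac3s.$$

The quantities $\mathbb E[g\chi_{b,S}]$ sum to zero over $b\in S$, and they are equal for all $b\notin\{c,d\}$. Since $v\ge0$, each of these equal quantities is at most $3/s$.

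**Part (a).** Spoilers other than $d$ affect $d$ and $d'$ equally. Thus

$$\tau(d,S)-\tau(d',S)=\mathbb E[f_d(\chi_{d,S}-\chi_{d',S})].$$

Cauchy–Schwarz and (B.1) give the first bound. For $t/2\le s\le t^6$, the difference is at least $u-6K_3\sqrt a/s$. The second bound follows from (B.2), because $0.025K_2\sqrt{at}\ge1+6K_3\sqrt a$ for large $a$.

**Part (b).** The sum vanishes because each $f_d$ has mean zero. If $S$ contains $\ell\le s-1$ spoilers, then

$$\tau(c,S)=\ell\Big(K_3\sqrt a\,v-\frac u{s-1}\Big).$$

Both bounds follow from $v\ge0$, the bound on $|u|$, and (B.3). ∎

### B.3 Proof of Lemma 3.4

Let $\xi$ be the maximum absolute value of a standard Brownian motion on $[0,1]$. Put

$$\kappa=1+\mathbb E\xi^4,\qquad C_*=\kappa^{1/4}\sum_{i\ge0}3^{i/4}2^{-i/2}<\infty.$$

We fix

$$K_1=40C_*,\qquad K_2=16C_0,\qquad K_3=60(C_1+3C_0),$$

where we may assume $C_0\ge1$. This is not circular, since $C_1$ depends only on $K_1$ and $K_2$.

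Work in the protected count, with $S_r=\mathcal C$ for $r>n$. By Lemma 2.4, except with probability $1/t$,

$$|W_d(1/s)|\le w_s:=C_0\sqrt{\log\max(s,t)/s}\qquad\text{for all }s\text{ and }d\in S_s.$$

We argue on this event.

**Step 1: all spoilers reach round $t^6$.** If $s>t^6$, some outsider is active. By Lemma 3.3(a), every active spoiler leads every active outsider by at least

$$t^{-5/2}-2w_s-\sqrt{2C_2a/s}\ge t^{-5/2}-O(\sqrt a\,t^{-3})>0.$$

So no spoiler is eliminated in these rounds.

**Step 2: at least $3t/4$ spoilers reach round $t$.** Let *block* $j$ consist of the rounds $2^{j-1}<s\le2^j$. For every $j>a$, define

$$\xi_{d,j}=2^{j/2}\max_{2^{-j}\le x\le2^{1-j}}|W_d(x)-W_d(2^{-j})|,\qquad R_{d,j}=\sum_{i\ge0}2^{-i/2}\xi_{d,j+i}.$$

Throughout block $j$ we have $|W_d(1/s)|\le2^{-j/2}R_{d,j}$. For each $j$, the variables $\xi_{d,j}$ are independent copies of $\xi$, and they are independent of $S_{2^j}$.

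Let $\ell_j=|A\cap S_{2^j}|$. Set $\nu_j=\max(\ell_j,t/2)$ for $a<j\le6a$, and $\nu_j=2^{j-6a}t^2$ for $j>6a$. Consider the inequalities

$$\sum_{d\in S_{2^j}}\xi_{d,j}^4\le\kappa2^j,\qquad\sum_{d\in A\cap S_{2^j}}\xi_{d,j}^4\le\kappa\nu_j.\tag{B.4}$$

Conditionally on $S_{2^j}$, Chebyshev's inequality bounds their failure probabilities by $O(2^{-j})$ and $O(1/\nu_j)$. They therefore hold for all $j>a$ with probability $1-O(a/t)$. We assume this event as well.

Call $d$ *calm* in block $j$ if $R_{d,j}\le2C_*$. The active sets are nested, so Minkowski's inequality and (B.4) give

$$\Big(\sum_{d\in S_{2^j}}R_{d,j}^4\Big)^{1/4}\le\sum_{i\ge0}2^{-i/2}(\kappa2^{j+i})^{1/4}\le C_*2^{j/4}.$$

Hence at most $2^j/16$ members of $S_{2^j}$ are not calm. For $a<j\le6a$, a calm spoiler outscores a calm outsider throughout block $j$. Indeed, its offset is larger by at least $K_12^{-j/2}/8=5C_*2^{-j/2}$, while their Brownian terms differ by at most $4C_*2^{-j/2}$.

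We prove by downward induction that

$$\ell_{j-1}\ge\min\Big(\tfrac{15}{16}\ell_j,\ \tfrac34\,2^{j-1}\Big)\qquad(a<j\le6a).\tag{B.5}$$

Step 1 gives $\ell_{6a}=t^2$. Suppose that (B.5) holds at all indices in $(j,6a]$. Since $(15/16)^5>1/2$, it follows that

$$\ell_i\ge\min\Big(\big(\tfrac{15}{16}\big)^{6a-i}t^2,\ \tfrac34\,2^i\Big)\ge\tfrac34t\qquad(j\le i\le6a).\tag{B.6}$$

Since $\ell_{i+1}\le2^{i+1}$, it also follows that $\ell_{i+1}\le3\ell_i$ for $j\le i<6a$. Consequently $\nu_{j+i}\le3^i\ell_j$ for every $i\ge0$. Minkowski's inequality, now over the spoilers, gives

$$\Big(\sum_{d\in A\cap S_{2^j}}R_{d,j}^4\Big)^{1/4}\le\sum_{i\ge0}2^{-i/2}(\kappa3^i\ell_j)^{1/4}=C_*\ell_j^{1/4}.$$

So at most $\ell_j/16$ of these spoilers are not calm.

If no calm spoiler is eliminated in block $j$, then $\ell_{j-1}\ge15\ell_j/16$. If one is eliminated, then no calm outsider was active at that time. In that case

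$$\ell_{j-1}\ge2^{j-1}-2^j/16-1\ge\tfrac34\,2^{j-1}.$$

This proves (B.5). It also extends (B.6) to $i=a$, so $\ell_a\ge3t/4$.

**Step 3: no outsider reaches round $t/2$.** Let $t/2\le s\le t$. By Lemma 3.3(a), a spoiler's offset exceeds an outsider's by at least

$$\frac{K_2\sqrt{at}}{8s}\ge2C_0\sqrt{a/s}>2w_s.$$

Thus outsiders are eliminated first in these rounds. Fewer than $t/4$ of them are active in round $t$, so none reaches round $t/2$.

**Step 4: $c$ clears every bar.** It suffices to show that the score of $c$ exceeds the average active score in every round. Since $\tau$ sums to zero, the excess is at least

$$-2w_s+\tau(c,S_s)+\Big(t^{-1/3}-\frac1s\sum_{d\in S_s}\mu(d,S_s)\Big).$$

For $s\ge t/2$, the bracket is at least $t^{-1/3}/2$, and the other terms sum to at least $-O(\sqrt{a/t})$. For $s<t/2$, the bracket is nonnegative. By Step 3 and Lemma 3.3(b), the other terms then sum to at least

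$$(K_3/60-C_1-2C_0)\sqrt{a/s}>0.$$

The excess is positive in both cases. ∎

## C Theoretical Analysis of Strategies: Details

### C.1 Coupling by rank

For vectors of equal length, write $x\succeq y$ if $x_i\ge y_i$ for all $i$ after both are sorted increasingly. Equivalently, the entries can be matched so that each entry of $x$ is at least its partner. We use two facts, for $\gamma,\varepsilon\ge0$.

**(R1)** The relation $x\succeq y-\gamma$ is preserved by adding equal increments to entries of equal rank, and by increasing entries of $x$.

**(R2)** Suppose $x\succeq y-\gamma$. Delete from $x$ an entry within $\varepsilon$ of its minimum, and delete any entry from $y$. The results satisfy $x'\succeq y'-\gamma-\varepsilon$.

Fact (R1) follows from the description by matchings. For (R2), the sorted vectors satisfy $x'_i\ge x_{i+1}-\varepsilon$ and $y'_i\le y_{i+1}$.

Between rounds, the active rivals receive i.i.d. Gaussian increments independent of the past. We may therefore give equal increments to rivals of equal rank in two processes without changing the law of either. We call this the *rank coupling*. Both processes use the same independent $W_c$.

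### C.2 Proof of Proposition 4.1

Apply Lemmas 2.2 and 2.3 with the offset that equals $\beta$ at $c$ and $0$ elsewhere. The rounding error is at most $N^{-1/2}\le\delta/4$, so the first assertion follows.

On the events of these lemmas, suppose that $c$ is eliminated in some round $s>k$ with this offset. Under any selfish addition within the budget, the same rivals are eliminated for as long as $c$ is active. So $c$ is eliminated either before round $s$, or in round $s$ with at least as large a gap. By Lemma 2.2, it loses. This proves the second assertion.

Next, compare the protected count with zero offset to a second process. That process removes predetermined rivals in its first $n-L$ rounds, and the lowest rival thereafter. Under the rank coupling, (R1) and (R2) show that the rivals' scores in the first process dominate those in the second. From round $L$ onward, the second process is the protected count with $L$ candidates. Hence $F_n^L(\beta)\le F_L(\beta)$.

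By symmetry, $F_L(0)=k/L$. Adding $\beta$ to the score of $c$ in all rounds $s\le L$ amounts to shifting $W_c(1/L)$ by $\beta$. The likelihood ratio of this shift has second moment $e^{\beta^2L}$. Cauchy–Schwarz now gives

$$F_n(\beta)\le F_n^L(\beta)\le F_L(\beta)\le\sqrt{k/L}\;e^{\beta^2L/2}.$$

Take $L=\min(n,\lfloor\beta^{-2}\rfloor)$, with $L=n$ if $\beta=0$. If $L>k$, the right side is at most $\sqrt{2ek}\,\max(\beta,n^{-1/2})$. If $L\le k$, then $3\sqrt k\,\beta>1$, and the claimed bound is trivial.

Finally, Lemma 2.4 gives $F_n(\beta)\ge1-1/L$ for every $n$ whenever $L\ge3$ and $\beta>2C_0\sqrt{\log L}$. ∎

### C.3 Proof of Theorem 4.3

Proposition 4.1 gives $V(p,\beta)\ge F_n(\beta)-O(N^{-1/10})$, so only upper bounds are needed.

**Part (a).** Without a poll, it suffices to consider a fixed addition $\mu$. By Lemmas 2.2 and 2.3, we may pass to the protected count with offset $\mu$, at a cost $O(N^{-1/10})$. Let $x$ be the vector of its rivals' scores, and let $y$ be the corresponding vector with zero offset.

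Initially $x\succeq y$, using the same Gaussians. Since $\mu(d,S_s)$ cannot decrease during the count, the rank coupling preserves this relation. Every bar with offset $\mu$ is thus at least $b_s$. The score of $c$ is at most $W_c(1/s)+\beta$, so $c$ wins with probability at most $F_n(\beta)$.

**The effect of the poll.** In (b) and (c) we have $p\to0$, so assume $p\le1/2$. Let $N'=(1-p)N\ge n^{50}$. Condition on the poll and on the addition, and measure scores in units of $\sqrt{N'}$. We obtain an elimination count on $N'$ uniform voters with offset $\mu+\pi$. Here $0\le\mu\le\beta':=\beta/\sqrt{1-p}$, and

$$\pi(d,S)=\frac{\#\{\text{polled voters whose favorite in }S\text{ is }d\}-m/|S|}{\sqrt{N'}}.$$

There are at most $n^s$ pairs $(d,S)$ with $|S|=s$, and each polled tally has variance at most $m/s$. Apply Bernstein's inequality with $x=2s\log n$. Except with probability at most $2\sum_{s\ge2}n^{-s}\le2/n$,

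$$\max_{d,S}|\pi(d,S)|\le\varepsilon:=3\sqrt{p\log n}+\frac{3n\log n}{\sqrt N}.$$

Fix such a poll. Lemma 2.3, applied to the $N'$ voters, gives gaps of at least $(N')^{3/10}\ge N^{3/10}/2$ votes, which suffices for Lemma 2.2. After averaging over the poll, passing to the protected count with offset $\mu+\pi$ therefore costs $o(1)$, uniformly over strategies.

**Part (b).** Let $x$ be the vector of values $W_d(1/s)+\mu(d,S_s)$ of the active rivals in this count. The rival eliminated has a value within $2\varepsilon$ of $\min x$, and the bar is at least $\min x-\varepsilon$. Let $y$ be as in part (a).

Fix integers $M>L>\max(k,2)$, and put $\gamma=2C_0\sqrt{\log M/M}$. Run the two systems of rivals independently up to the scores of round $M$. By Lemma 2.4, we then have $x\succeq y-\gamma$ with probability at least $1-2/M$.

Use the rank coupling from there on. By (R1) and (R2), in each round $s\le M$,

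$$x\succeq y-\gamma-2\varepsilon(M-s).$$

The score of $c$ is at most $W_c(1/s)+\beta'+\varepsilon$. Keeping only the conditions from rounds $s\le L$, we obtain

$$V(p,\beta)\le F_n^L(\beta'+\gamma+2\varepsilon M)+2/M+o(1).\tag{C.1}$$

The function $F_n^L$ is $\sqrt L$-Lipschitz. Indeed, its defining event has the form $W_c(1/L)+\beta>U$ with $U$ independent of $W_c(1/L)$, and the density of $W_c(1/L)$ is at most $\sqrt L$.

To prove uniformity, take any sequence of budgets $\beta_n$ and pass to a subsequence with a limit $\beta_\infty\in[0,\infty]$. If $\beta_\infty=\infty$, then $F_n(\beta_n)\to1$ by Proposition 4.1, and we are done. Otherwise $\beta_n'-\beta_n\to0$ and $\varepsilon\to0$. Let $n\to\infty$ and then $M\to\infty$ in (C.1). For every fixed $L$, this gives

$$\limsup\big(V(p,\beta_n)-F_n^L(\beta_n)\big)\le0.$$

There are two remaining cases.

- If $\beta_\infty=0$, Proposition 4.1 gives $\limsup F_n^L(\beta_n)\le\sqrt{k/L}$.
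- If $\beta_\infty>0$, take $L$ with $2C_0\sqrt{\log L/L}<\beta_\infty/2$. By Lemma 2.4, for large $n$, the score $W_c(1/s)+\beta_n$ exceeds $b_s$ in all rounds $s>L$ with probability at least $1-1/L$. Thus $F_n^L(\beta_n)\le F_n(\beta_n)+1/L$.

Letting $L\to\infty$ completes both cases.

**Part (c).** Now $\varepsilon$ and $\beta'$ are bounded. By Lemma 2.4 with $L=2$, the bar in round $k+1$ is at least $-C_0-\varepsilon$ with probability at least $1/2$. Independently of the bar, the event

$$W_c\big(1/(k+1)\big)<-C_0-2\varepsilon-\beta'$$

has probability bounded away from zero. When both occur, $c$ is below the bar in round $k+1$ and loses. ∎
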